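\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Dnnf}{\texttt{DNNF}}
\newcommand{\dDnnf}{\texttt{d-DNNF}}
\newcommand{\topval}[1]{\mathrm{TopVal}_{#1}}
\newcommand{\toptra}[1]{\mathrm{TopTra}_{#1}}
\newcommand{\Ctx}{\mathrm{Ctx}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\one}{\mathbf{1}}

\title{Top-$k$ Algorithms for \dDnnf\ Circuits Beyond Strict Monotony}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two tasks on a \dDnnf\ circuit $C$ whose literals have values in a
monotone, totally ordered, commutative semigroup: finding the $k$ largest values
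of its models, and building a circuit for the models that reach those values
(the top-$k$ transformation). Both were known to be tractable for almost
strictly monotone semigroups. We give one algorithm that solves both without
this hypothesis, and we analyze it for smooth circuits and unit-cost semigroup
operations. Our main result is a dichotomy. For every such semigroup on a real
interval whose operator is semialgebraic, or more generally o-minimal, either
the algorithm runs in time polynomial in $k$ and $|C|$, or the top-$1$
transformation of the unconstrained circuit on $n$ variables can require \Dnnf\
size $2^{\Omega(\sqrt n)}$. Among all semigroups with a neutral element, we also
characterize those for which the transformation is possible in time
$|C|\cdot\mathrm{poly}(k)$, and the same algorithm achieves such a bound on each
of them. Finally, the bound known under almost strict monotony holds for every
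fixed finitely generated semigroup and every continuous t-norm.
\end{abstract}

\section{Introduction}

This paper asks \emph{which preferences can be handled efficiently once
constraints have been compiled}. In configuration and recommendation, the
constraints are compiled once, typically into a \dDnnf\ circuit
\citep{Darwiche01}. Each user then gives values to the literals, and an operator
$\otimes$ aggregates them into the value of an assignment. Many operators are in
use, including sums, products, minima, capped sums and the t-norms of fuzzy
logic \citep{SFV95,KMP00}. For finding one best model, the choice hardly
matters, since a bottom-up pass works for every monotone operator
\citep{DM04,KBR17}.

\citet{BDDLMQ22} considered three finer tasks over a monotone, totally ordered
semigroup $(K,\otimes,<)$. They showed that $k$ best models can always be found
efficiently. For the $k$ best \emph{distinct values}, and for the
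\emph{transformation} that keeps exactly the models reaching those values, they
obtained time $O(|C|\,k^2\log k)$ under a further hypothesis called almost
strict monotony. Related work on ranked enumeration also allows general monotone
rankings \citep{TGR22,ABCM24}. It lists models, however, and exponentially many
models may share one value. To our knowledge, almost strict monotony has
remained the most general condition known for the last two tasks.

That condition fails for an operator as simple as $\min$. Yet some condition is
needed. With a capped sum, the optimal assignments are the models of a
pseudo-Boolean constraint, and these may have no small \Dnnf\ circuit
\citep{deColnet20}. The problem is to locate the boundary.

We give a single algorithm for both tasks. It is correct over every monotone,
totally ordered semigroup, and it accesses the semigroup only through $\otimes$
and $<$. For smooth circuits, with these two operations at unit cost, we prove
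the following.
\begin{itemize}
\item \emph{A dichotomy} (Theorem~\ref{th:dicho}). Let $K$ be a real interval
and let $\otimes$ be o-minimal. This covers every operator, continuous or not,
defined by finitely many cases using arithmetic, $\exp$ and $\log$. Then either
the algorithm runs in polynomial time, or the top-$1$ transformation can require
\Dnnf\ size $2^{\Omega(\sqrt n)}$ on $n$ unconstrained variables. No complexity
assumption is used.
\item \emph{A characterization of linear time} (Theorem~\ref{th:linear}). Let
$K$ be any such semigroup with a neutral element. The transformation admits
outputs of size $|C|\cdot\mathrm{poly}(k)$ if and only if an invariant of $K$,
its ladder function, is polynomially bounded. In that case the algorithm runs in
time $|C|\cdot\mathrm{poly}(k)$.
\item \emph{Strictness is often unnecessary} (Theorem~\ref{th:classes}). The
bound of \citet{BDDLMQ22} holds for every fixed finitely generated semigroup,
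every continuous t-norm and every fair valuation structure.
\item \emph{Structured circuits} (Theorem~\ref{th:tra}). Over any $K$, suppose
that $C$ respects a vtree and that its top-$j$ transformations, $j\le k$, have
circuits of size $s$ respecting the same vtree. Then the algorithm runs in time
$|C|\cdot\mathrm{poly}(k,s)$.
\end{itemize}
The lower bounds in these theorems concern the transformation. We do not claim a
classification for the top-$k$ values alone.

The algorithm builds on interval memoization, used by \citet{ANORM12} to
construct decision diagrams for pseudo-Boolean constraints and by
\citet{MBHKTY22} to filter decision diagrams by cost. We extend it to
decomposable conjunctions and to values that cannot be subtracted.

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:val}
and~\ref{sec:tra} describe the algorithm. Section~\ref{sec:linear} treats linear
time, and Section~\ref{sec:dicho} proves the dichotomy. Section~\ref{sec:disc}
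discusses limitations, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{\dDnnf\ circuits.}
A \Dnnf\ circuit is a rooted DAG with literals or constants at the leaves and
with binary $\wedge$ and $\vee$ nodes, in which the two children of each
$\wedge$ node mention disjoint sets of variables. It is a \dDnnf\ circuit if the
two children of each $\vee$ node have no common model. It is \emph{smooth} if
they mention the same variables. The size $|C|$ is the number of nodes.

Like \citet{BDDLMQ22}, we take \emph{input} circuits to be smooth and free of
constants. We write $n$ for the number of variables of the input, so $n\le|C|$.
Smoothing multiplies the size by $O(n)$, so it affects linear bounds but not
polynomial ones. Our lower bounds hold for outputs that are neither smooth nor
deterministic.

A \emph{proof tree} is obtained by unfolding a circuit from its root, keeping
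both children of each $\wedge$ node and one child of each $\vee$ node, without
reaching the constant false. In a \Dnnf\ circuit, the literals of a proof tree
form a consistent term, and the circuit is equivalent to the disjunction of
these terms. If two proof trees contain the same node, exchanging their subtrees
at that node gives two proof trees.

A \emph{vtree} is a binary tree whose leaves are the variables. A circuit
\emph{respects} it if, for each $\wedge$ node, the variables of the two children
lie respectively in the two subtrees of some vtree node.

\paragraph{Top-$k$ problems.}
Throughout, \emph{semigroup} means a totally ordered set $K$ with a commutative,
associative operator $\otimes$ such that $x\le x'$ implies
$x\otimes y\le x'\otimes y$. It is \emph{strictly monotone} if $x<x'$ implies
$x\otimes y<x'\otimes y$. It is \emph{almost strictly monotone} if it is
strictly monotone, or becomes so when an absorbing least element is removed. We
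use a formal symbol $\one\notin K$ with $x\otimes\one=x$. It serves only as a
multiplier and is never compared. Storing, multiplying and comparing elements of
$K$ have unit cost.

A \emph{value function} $\nu$ maps literals to $K$. The value of an assignment
is the product of the values of the literals it satisfies. For a node $N$, let
$V(N)$ be the set of values of the models of $N$, taken over the variables that
$N$ mentions. If $N$ has children $N_0$ and $N_1$, then $V(N)$ is
$V(N_0)\cup V(N_1)$ at a $\vee$ node and $V(N_0)\otimes V(N_1)$ at a $\wedge$
node. We write $V(C)$ for the set at the root.

\begin{definition}[\citealp{BDDLMQ22}]
Let $v_1>v_2>\cdots$ be the elements of $V(C)$. If $k>|V(C)|$, replace $k$ by
$|V(C)|$. The problem $\topval{k}(\nu,C)$ asks for $v_1,\dots,v_k$. The problem
$\toptra{k}(\nu,C)$ asks for a \dDnnf\ circuit representing the \emph{top-$k$
layer}, that is, the set of models of $C$ of value at least $v_k$.
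\end{definition}

\begin{example}\label{ex:run}
Let $K=\{0,\dots,6\}$ with $x\otimes y=\min(6,x+y)$, which models a bonus capped
at $6$. Let $C=N_0\wedge N_1$. The node $N_0$ allows any combination of two
options worth $1$ and $2$, and $N_1$ requires exactly one of two options worth
$4$ and $5$. Negative literals are worth $0$. Then $V(N_0)=\{0,1,2,3\}$,
$V(N_1)=\{4,5\}$, and the top-$2$ values are $6$ and $5$. Combining the two best
values of each child produces only $6$. Keeping $k$ values per node is therefore
incorrect for this semigroup.
\end{example}

\section{Computing Top-$k$ Values}\label{sec:val}

Instead of keeping the best values at a node, we record the places where the
rest of the circuit can tell two consecutive values apart.

The sets $\Ctx(N)$ of \emph{contexts} are the least sets satisfying three rules.
The root has context $\one$. A context of a $\vee$ node is a context of both its
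children. If $y$ is a context of a $\wedge$ node and $x$ is a value of one
child, then $y\otimes x$ is a context of the other child.

By smoothness, a node that mentions all the variables has $\one$ as its only
context. For any other node $N$, induction shows that each context is the value
of an assignment to the remaining variables that extends every model of $N$ to a
model of $C$. In both cases,
\begin{equation}\label{eq:ctx}
V(N)\otimes\Ctx(N)\subseteq V(C).
\end{equation}

\begin{definition}
A \emph{test} at $N$ is a pair $(y,c)$ with $y\in\Ctx(N)$ and
$c\in\{v_1,\dots,v_k\}$. An element $x\in V(N)$ \emph{passes} it if
$x\otimes y\ge c$, and \emph{fails} it otherwise. The \emph{cut} of the test is
the pair formed by the largest failing element and the smallest passing element.
A missing element is written $-\infty$ or $+\infty$, respectively. The cut is
\emph{proper} if neither is missing. The \emph{width} $w$ of $(C,\nu,k)$ is one
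plus the largest number of distinct proper cuts at any one node.
\end{definition}

By monotony, a proper cut consists of two consecutive elements of $V(N)$. The
tests $(\one,v_j)$ with $j<k$ have distinct proper cuts at the root, so
$k\le w$.

\begin{theorem}\label{th:val}
For every semigroup $K$, value function $\nu$ and smooth \Dnnf\ circuit $C$, the
problem $\topval{k}(\nu,C)$ can be solved in time $O(|C|\,w^2\log(w+1))$. The
algorithm does not depend on $K$ and is not given $w$.
\end{theorem}

\paragraph{The algorithm.}
A bottom-up pass computes $\min V(N)$ and $\max V(N)$ for all $N$. Each node has
an initially empty table of proper cuts, kept as a balanced search tree. The
procedure $\Cut(N,y,c)$ returns the cut of the test $(y,c)$ at $N$.
\begin{enumerate}
\item If $\min V(N)$ passes, return $(-\infty,\min V(N))$. If $\max V(N)$ fails,
return $(\max V(N),+\infty)$.
\item If the table of $N$ contains a pair whose first element fails and whose
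second element passes, return that pair.
\item If $N$ is a $\vee$ node, call $\Cut(N_0,y,c)$ and $\Cut(N_1,y,c)$. Let
$\mathit{lo}$ be the larger first component and $\mathit{hi}$ the smaller second
component.
\item If $N$ is a $\wedge$ node, set $\mathit{lo}=-\infty$,
$\mathit{hi}=+\infty$ and $a=\min V(N_0)$. Repeat the following until
$a=+\infty$.
\begin{enumerate}
\item Let $(b^-,b^+)=\Cut(N_1,y\otimes a,c)$.
\item If $b^-=-\infty$, let $(a',a'')=(\max V(N_0),+\infty)$. Otherwise let
$(a',a'')=\Cut(N_0,y\otimes b^-,c)$.
\item If $b^-\ne-\infty$, set $\mathit{lo}=\max(\mathit{lo},a'\otimes b^-)$. If
$b^+\ne+\infty$, set $\mathit{hi}=\min(\mathit{hi},a\otimes b^+)$.
\item Set $a=a''$.
\end{enumerate}
\item Insert $(\mathit{lo},\mathit{hi})$ in the table of $N$ and return it.
\end{enumerate}
The main loop starts from $v_1=\max V(C)$. For $j=1,\dots,k$, it calls $\Cut$ at
the root with the test $(\one,v_j)$. The first component of the answer is
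$v_{j+1}$, and the loop stops early if that component is $-\infty$.

\paragraph{Correctness and complexity.}
By the definition of contexts, every recursive call is made on a test. We prove
by induction on $N$ that the answer is its cut. Step~1 handles all improper
cuts, and hence all leaves. Step~2 is correct because stored pairs are
consecutive in $V(N)$. Step~3 follows from $V(N)=V(N_0)\cup V(N_1)$.

Consider one round of Step~4, and call $V(N_0)\cap[a,a']$ its \emph{strip}. If
$b^-\neq-\infty$, then $a$ fails $(y\otimes b^-,c)$, so $a'\ge a$. This
inequality also holds when $b^-=-\infty$. Since $a''$ is the successor of $a'$,
the strips partition $V(N_0)$.

Let $x$ be in the strip. If $b^-$ exists, then $x\otimes b^-\otimes y<c$ because
$x\le a'$. If $b^+$ exists, then $x\otimes b^+\otimes y\ge c$ because $x\ge a$.
Hence, for all $b\in V(N_1)$,
\begin{equation}\label{eq:strip}
x\otimes b\otimes y\ge c\quad\Longleftrightarrow\quad b\ge b^+ .
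\end{equation}
The largest failing product from this strip is thus $a'\otimes b^-$, and the
smallest passing product is $a\otimes b^+$. This proves Step~4 correct.

Step~2 is a binary search: go left if the first element of the current pair
passes, and right if the second one fails. It takes time $O(\log(w+1))$. Each
call that gets past Step~2 stores a new proper cut, so there are fewer than $w$
such calls per node. In Step~4, all rounds but the last yield distinct proper
cuts $(a',a'')$ at $N_0$, so there are at most $w$ rounds. The total number of
calls is therefore at most $k+2|C|w^2$. Each is charged time $O(\log(w+1))$,
which proves Theorem~\ref{th:val}. \qed

\begin{example}
In Example~\ref{ex:run}, the root test $(\one,6)$ produces the strips $\{0\}$,
$\{1\}$ and $\{2,3\}$. The corresponding cuts at $N_1$ are $(5,+\infty)$,
$(4,5)$ and $(-\infty,4)$. The answer is $(5,6)$, which reveals $v_2=5$.
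\end{example}

\section{Top-$k$ Transformation}\label{sec:tra}

The tables left by the algorithm are enough to build the output circuit.

\begin{theorem}\label{th:tra}
Let $K$ be a semigroup, $\nu$ a value function and $C$ a smooth \dDnnf\ circuit.
\begin{enumerate}
\item[(a)] $\toptra{k}(\nu,C)$ can be solved in time $O(|C|\,w^2\log(w+1))$. The
output has size $O(|C|\,w^2)$ and respects every vtree that $C$ respects.
\item[(b)] Suppose that $C$ respects a vtree $T$ and that, for every $j\le k$,
the top-$j$ layer has a \Dnnf\ circuit of size at most $s$ respecting $T$. Then
$w\le 1+k(s+1)$.
\end{enumerate}
\end{theorem}

\paragraph{The algorithm.}
Run the algorithm of Section~\ref{sec:val}. The cuts stored at $N$ split $V(N)$
into at most $w$ nonempty intervals, which we call \emph{classes}. The least
element of each class is known. We build, bottom-up, a node $(N,I)$ for each
class $I$ of $N$.

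A leaf has one class and is copied. For a $\vee$ node, $(N,I)$ is the
disjunction of the nodes $(N_i,J)$ with $i\in\{0,1\}$ and $\min J\in I$. For a
$\wedge$ node, $(N,I)$ is the disjunction of the conjunctions
$(N_0,J_0)\wedge(N_1,J_1)$ with $\min J_0\otimes\min J_1\in I$. The output is
the disjunction of the root nodes whose classes lie at or above $v_k$. All
disjunctions are then made binary.

\paragraph{Correctness and complexity.}
We claim that each class of a child of a $\vee$ node $N$ lies in one class of
$N$, and that each product $J_0\otimes J_1$ at a $\wedge$ node $N$ lies in one
class of $N$. Fix a cut stored at $N$, and let $(y,c)$ be the test for which it
was inserted. It suffices to show that this test has a constant outcome on each
of these sets.

At a $\vee$ node, the same test was run on both children, so its cuts there are
stored or improper. At a $\wedge$ node, the boundaries between strips are stored
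at $N_0$, so $J_0$ lies in one strip. The cut $(b^-,b^+)$ of that strip is
stored at $N_1$ or improper, so $J_1$ lies on one side of it. The claim now
follows from~\eqref{eq:strip}.

By induction, the models of $(N,I)$ are the models of $N$ with value in $I$. The
test $(\one,v_k)$ was run at the root, so the output represents the top-$k$
layer. Every conjunction splits its variables as in $C$. Every disjunction is
deterministic, because $C$ is deterministic and distinct classes are disjoint.
Each node of $C$ requires $O(w^2)$ new nodes and $O(w^2)$ binary searches. This
proves~(a).

For~(b) we use the fooling-set method for structured circuits
\citep{PD10,BCMS16}. Fix a node $N$, with variable set $Z$, and a threshold
$c=v_j$. Let $L$ be the number of proper cuts at $N$ with this threshold. We
show $L\le s+1$. This is clear if $N$ mentions all the variables, so assume that
it does not.

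Choose models $\omega_1,\dots,\omega_L$ of $N$ whose values are the upper
elements of these cuts, in decreasing order. Choose assignments
$\omega'_1,\dots,\omega'_L$ realizing the corresponding contexts. Then
$\omega_i\omega'_{i'}$ is in the top-$j$ layer if and only if $i\le i'$.

As $C$ is smooth and respects $T$, a top-down induction shows that $Z$ is the
set of leaves below some node of $T$. Hence, in the given circuit for the
top-$j$ layer, a $\wedge$ node whose children both meet $Z$ mentions only
variables of $Z$. Take a proof tree satisfied by $\omega_i\omega'_i$ and descend
from its root. Either it has no literal over $Z$, or all its literals over $Z$
lie below one node that mentions only variables of $Z$. There are at most $s+1$
outcomes. If two indices $i<i'$ had the same outcome, then
$\omega_{i'}\omega'_i$ would be a model, by exchanging subtrees if necessary.
This is false, so $L\le s+1$. Summing over the $k$ thresholds gives~(b). \qed

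\begin{example}
In Example~\ref{ex:run} with $k=2$, the classes of $N_0$ are $\{0\}$, $\{1\}$
and $\{2,3\}$, and those of $N_1$ are $\{4\}$ and $\{5\}$. The output keeps all
pairs of classes except $(\{0\},\{4\})$.
\end{example}

From now on, ``the algorithm'' means the combination of Sections~\ref{sec:val}
and~\ref{sec:tra}.

\section{Characterizing Linear Time}\label{sec:linear}

We now bound the width in terms of $K$ alone. The relevant pattern is a variant
of the ladders, or half graphs, of stability theory \citep{Hodges93}.

\begin{definition}
A \emph{$k$-ladder} of length $L$ consists of elements $x_1,\dots,x_L$,
$y_1,\dots,y_L$ and $c$ of $K$ such that
\[
x_i\otimes y_j\ge c\quad\Longleftrightarrow\quad i\le j,
\]
and the products with $i\le j$ take at most $k$ distinct values. The
\emph{ladder function} $\lambda_K(k)\in\mathbb N\cup\{\infty\}$ is the supremum
of the lengths of $k$-ladders.
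\end{definition}

In a ladder, monotony forces $x_1>\dots>x_L$ and $y_1<\dots<y_L$. Restricting a
ladder to a subset of its indices gives a ladder.

\begin{theorem}\label{th:linear}
Let $K$ be a semigroup with a neutral element. For smooth \dDnnf\ inputs, the
following are equivalent.
\begin{enumerate}
\item[(i)] $\lambda_K$ is bounded by a polynomial.
\item[(ii)] The algorithm solves $\topval{k}$ and $\toptra{k}$ over $K$ in time
$|C|\cdot\mathrm{poly}(k)$.
\item[(iii)] Every top-$k$ layer over $K$ has a \Dnnf\ circuit of size
$|C|\cdot\mathrm{poly}(k)$.
\end{enumerate}
Moreover, if $\lambda_K(1)<\infty$, the algorithm runs in time
$2^{O(k)}\cdot|C|$. If $\lambda_K(1)=\infty$, there are arbitrarily large inputs
whose top-$1$ layers require \Dnnf\ size $\Omega(|C|^{3/2})$.
\end{theorem}

\paragraph{Upper bounds.}
These do not use the neutral element.

\begin{lemma}\label{lem:width}
Let $L\ge1$. Suppose that, for every node $N$, every $k$-ladder with all $x_i$
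in $V(N)$ has length at most $L$. Then $w\le1+kL$. In particular,
$w\le 1+k\lambda_K(k)$.
\end{lemma}

\begin{proof}
Fix $N$ and one of the $k$ thresholds $c$. If $\Ctx(N)=\{\one\}$, there is only
one cut with threshold $c$. Otherwise, let $x_1>x_2>\cdots$ be the upper
elements of the proper cuts with threshold $c$, and let $y_i$ be a context
producing the $i$th cut. Then $x_i\otimes y_j\ge c$ if and only if $x_i\ge x_j$,
that is, $i\le j$. By~\eqref{eq:ctx}, these products belong to
$\{v_1,\dots,v_k\}$. So we have a $k$-ladder, and there are at most $L$ such
cuts.
\end{proof}

\begin{lemma}\label{lem:exp}
If $\lambda_K(1)=h<\infty$, then $\lambda_K(k)<(h+1)^k$ for all $k$.
\end{lemma}

\begin{proof}
Take a $k$-ladder of length $L>h$ with $k\ge2$. We may assume that $c$ is the
least of its products with $i\le j$. These products are not all equal, so let
$c'$ be the next larger one. Form $\lfloor L/(h+1)\rfloor$ disjoint blocks of
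$h+1$ consecutive indices. No block is a $1$-ladder, so block $a$ contains
indices $i_a\le j_a$ with $x_{i_a}\otimes y_{j_a}\ge c'$. The product
$x_{i_a}\otimes y_{j_b}$ is at least $c'$ if $a\le b$, and less than $c$ if
$a>b$. This is a $(k-1)$-ladder. Hence
$\lambda_K(k)+1\le(h+1)(\lambda_K(k-1)+1)$, and the lemma follows by induction.
\end{proof}

\paragraph{Lower bound.}
The next argument is in the style of the monotone lower bounds for matrix
products \citep{JS82}.

\begin{lemma}\label{lem:lower}
Suppose that $K$ has a neutral element and a $k$-ladder of length $L$. Then
there are a smooth \dDnnf\ circuit of size $\Theta(L^2)$, a value function and
an integer $k'\le k$ such that every \Dnnf\ circuit for the top-$k'$ layer has
size at least $L^3$.
\end{lemma}

\begin{proof}
Use three groups of variables $a_{ip}$, $b_{pq}$ and $d_{qj}$, with all indices
in $\{1,\dots,L\}$. For a variable $u$, let $\hat u$ be the term saying that $u$
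is the only true variable of its group. All these terms can be built with
$O(L^2)$ nodes by sharing the conjunctions of prefixes and suffixes of negative
literals. Let
\[
C=\bigvee_{p,q}\Big[\Big(\bigvee_i\hat a_{ip}\Big)\wedge\hat b_{pq}\wedge
\Big(\bigvee_j\hat d_{qj}\Big)\Big],
\]
where the inner disjunctions are shared. This is a smooth \dDnnf\ circuit of
size $\Theta(L^2)$. Its models correspond to the tuples $(i,p,q,j)$. Put
$\nu(a_{ip})=x_i$ and $\nu(d_{qj})=y_j$, and give all other literals the neutral
value. For some $k'\le k$, the top-$k'$ layer consists of the tuples with
$i\le j$.

Take any \Dnnf\ circuit for this layer. All its models have exactly three true
variables, so the term of each proof tree is a complete assignment. For each
$(i,p,q)$, choose a proof tree for $(i,p,q,i)$. In it, choose a lowest node with
at least two positive literals below it. This is a $\wedge$ node. It splits the
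tree into three pieces, namely its two subtrees and the remainder, and each
piece has exactly one positive literal.

Suppose that $(i,p,q)$ and $(i',p',q')$ select the same node. Exchanging any one
of the three pieces gives proof trees, and hence models. Corresponding pieces
must therefore hold positive literals from the same group. Exchanging the pieces
that hold $b_{pq}$ and $b_{p'q'}$ gives $p=p'$ and $q=q'$. Exchanging those that
hold $a_{ip}$ and $a_{i'p}$ gives $i'\le i$ and $i\le i'$. So the $L^3$ selected
nodes are distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Lemma~\ref{lem:width} and Theorems~\ref{th:val} and~\ref{th:tra} show that (i)
implies (ii), and (ii) clearly implies (iii). If (iii) holds with a
nondecreasing polynomial $f$, then Lemma~\ref{lem:lower} gives $L^3=O(f(k)L^2)$
for every $k$-ladder of length $L$. This proves (i). The bound for
$\lambda_K(1)<\infty$ follows from Lemmas~\ref{lem:width} and~\ref{lem:exp}. The
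bound for $\lambda_K(1)=\infty$ is Lemma~\ref{lem:lower} with $k=1$.
\end{proof}

\paragraph{Semigroups of width $O(k)$.}
Call $K$ \emph{divisible} if $y'<y$ implies $y'=y\otimes z$ for some $z\in K$.
Every continuous t-norm is divisible, by the intermediate value theorem. This
includes $\min(x,y)$ and $\max(0,x+y-1)$ on $[0,1]$. The fair valuation
structures of \citet{CS04} are divisible by definition, once their order is
reversed so that larger means better.

\begin{theorem}\label{th:classes}
Let $K$ be a fixed semigroup that is finitely generated, divisible or almost
strictly monotone. On smooth \dDnnf\ inputs, the algorithm solves $\topval{k}$
and $\toptra{k}$ in time $O(|C|\,k^2\log(k+1))$, with output size $O(|C|\,k^2)$.
In the finitely generated case the constants depend on $K$.
\end{theorem}

\begin{proof}
Let $\ker y=\{(a,b)\in K^2: a\otimes y=b\otimes y\}$. Say that $y$
\emph{covers} $y'$ if $y'\le y$ and $\ker y\subseteq\ker y'$. Suppose that this
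holds for two contexts of $N$, and let $(a,b)$ be the proper cut of a test
$(y',c)$. Then $a\otimes y<b\otimes y$ and $b\otimes y\ge c$.
By~\eqref{eq:ctx}, $b\otimes y$ is a top-$k$ value. So $(a,b)$ is also the cut
of the test $(y,b\otimes y)$. Hence, if $\rho$ contexts cover all the contexts
of $N$, then $N$ has at most $\rho k$ proper cuts. A node with context $\one$
has at most $k$. It remains to bound $\rho$.

If $K$ is divisible, the largest context covers all the others. The same holds
if $K$ is almost strictly monotone. There, $a\otimes y=b\otimes y$ with $a\ne b$
forces both sides to be the least element, and they remain so when $y$
decreases.

Now let $K$ be generated by $g_1,\dots,g_m$. We show that there are finitely
many kernels, so that we can take the largest context with each kernel. The
monoid algebra $A=\mathbb Q[K\cup\{\one\}]$ is a finitely generated commutative
algebra, hence Noetherian. Its zero ideal is therefore a finite intersection of
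primary ideals $Q_1,\dots,Q_r$ \citep[Chapter~7]{AM69}. Modulo $Q_j$, each $g_i$
is either nilpotent or not a zero divisor. Choose $h$ such that $g_i^h\in Q_j$
in all the nilpotent cases.

For $y=\prod_i g_i^{e_i}$, consider the ideal $\{f\in A:fy\in Q_j\}$. It equals
$A$ if some generator that is nilpotent modulo $Q_j$ has $e_i\ge h$. Otherwise
it is determined by the exponents of the nilpotent generators, since the others
can be cancelled. In both cases it depends only on the numbers $\min(e_i,h)$.
The same is then true of $\{f:fy=0\}$. Since $(a,b)\in\ker y$ if and only if
$(a-b)y=0$ in $A$, there are at most $(h+1)^m$ kernels.
\end{proof}

\section{A Dichotomy for Operators on the Reals}\label{sec:dicho}

Long ladders rule out linear time, but they need not rule out polynomial time,
because a small circuit may be unable to generate their elements. We now settle
the polynomial question for operators given by a formula.

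In this section, $K$ is a real interval with more than one point and with the
usual order. The operator $\otimes$ is \emph{o-minimal}, meaning that its graph
is definable in an o-minimal expansion of the real field. Semialgebraic
operators are o-minimal, and so are those whose definition also uses $\exp$
\citep{Wilkie96}. We assume neither continuity nor a neutral element.

\begin{theorem}\label{th:dicho}
Let $K$ be a semigroup on a real interval with an o-minimal operator. Exactly
one of the following holds.
\begin{enumerate}
\item[(P)] For some constant $d$ depending on $K$, the algorithm solves
$\topval{k}$ and $\toptra{k}$ on all smooth \dDnnf\ circuits in time
$O(|C|\,n^d\,k^4\log(k+1))$.
\item[(E)] Every satisfiable linear threshold function of $u_1,\dots,u_n$ is the
top-$1$ layer of $\bigwedge_{i\le n}(u_i\vee\neg u_i)$ for some value function
into $K$. In particular, for infinitely many $n$, some such layer requires
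\Dnnf\ size $2^{\Omega(\sqrt n)}$.
\end{enumerate}
\end{theorem}

The last sentence of (E) follows from the first by the theorem of
\citet{deColnet20}: for infinitely many $n$, there is a linear threshold
function on $n$ variables whose \Dnnf\ circuits all have size
$2^{\Omega(\sqrt n)}$. It also shows that (P) and (E) exclude each other.

\paragraph{Facts on o-minimality.}
We use the following standard results \citep[Chapters~1, 3 and~7]{vdD98}.
\begin{enumerate}
\item[(O1)] First-order definitions preserve definability. A definable subset of
$\mathbb R$ is a finite union of points and intervals, so it is finite if it is
countable.
\item[(O2)] The domain of a definable function of one variable splits into
finitely many points and open intervals such that, on each interval, the
function is continuous and either constant or strictly monotone.
\item[(O3)] In a definable family of finite sets, the cardinalities are bounded.
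\item[(O4)] The domain of a definable function of several variables splits into
finitely many cells, and the function is $C^1$ on each open cell. The other
cells are nowhere dense. In the plane, they are points, vertical intervals and
graphs of functions.
\end{enumerate}

\paragraph{The criterion.}
For $y\in K$, let $\mu_y$ be the map $z\mapsto z\otimes y$. A \emph{plateau} of
$\mu_y$ is an interval with more than one point on which $\mu_y$ is constant.

\begin{definition}
A point $x\in K$ is a \emph{cliff} if, for some $y,c\in K$ and $\delta>0$, we
have $(x,x+\delta)\subseteq K$, $\mu_y=c$ on $(x,x+\delta)$, and $\mu_y(z)<c$
for all $z<x$ in $K$. The set of cliffs is denoted by $\Gamma$.

For $m\ge1$, a point $x\in K$ is \emph{$m$-fold} if there are an open box
$B\subseteq K^m$ and an element $r\in K\cup\{\one\}$ such that
\[
F(z_1,\dots,z_m)=z_1\otimes\dots\otimes z_m\otimes r
\]
is continuous on $B$, strictly increasing in each variable on $B$, and
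$x\in F(B)$. The set of $m$-fold points is denoted by $R_m$.
\end{definition}

The set $\Gamma$ and each set $R_m$ are definable. Each $R_m$ is open in
$\mathbb R$, and $R_1$ is the interior of $K$. We prove that
\begin{center}
(E) holds if $\Gamma\cap R_m$ is infinite for every $m$, and (P) holds
otherwise.
\end{center}
Near a typical $m$-fold cliff, the product behaves like a capped sum of $m$
numbers, which gives (E). For the other direction, a long ladder must cross many
cliffs, and we show that a circuit generates only polynomially many values that
are not $m$-fold.

\paragraph{The exponential case.}
Suppose that $\Gamma\cap R_n$ is infinite. By (O1), it contains an open interval
$J$. Take $F$, $B$ and $r$ witnessing that some point of $J$ is $n$-fold. The
set $B\cap F^{-1}(J)$ is open and nonempty, so by (O4) it contains an open box
on which $F$ is $C^1$. No partial derivative of $F$ vanishes on a whole open
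sub-box, since $F$ is strictly increasing in each variable. After shrinking the
box $n$ times, we find a point $z^*$ at which all the partial derivatives
$\partial_iF(z^*)$ are positive. The point $x=F(z^*)$ is a cliff. Let $y$, $c$
and $\delta$ witness this.

Write the given threshold function as $\sum_i\alpha_iu_i>\theta$, with $\theta$
chosen so that equality never holds on $\{0,1\}^n$. For $\sigma\in\{0,1\}$, put
\[
z_i(\sigma)=z_i^*+\varepsilon\,
\frac{\alpha_i\sigma-\theta/n}{\partial_iF(z^*)} .
\]
For each $u\in\{0,1\}^n$, as $\varepsilon\to0$,
\[
F(z_1(u_1),\dots,z_n(u_n))
=x+\varepsilon\Big(\sum_i\alpha_iu_i-\theta\Big)+o(\varepsilon).
\]
For small $\varepsilon>0$, this number lies in $(x,x+\delta)$ for every model of
the threshold function, and below $x$ for every other assignment. Give $u_i$ the
value $z_i(1)$ and $\neg u_i$ the value $z_i(0)$. Then multiply the values of
both $u_1$ and $\neg u_1$ by $r\otimes y$. The models of the threshold function
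now have value $c$, and all other assignments have smaller values. This
proves~(E).

\paragraph{Counting products that are not $m$-fold.}
The next three lemmas hold for every o-minimal operator. Call $(u,v)\in K^2$
\emph{regular} if $\otimes$ is continuous, and strictly increasing in each
variable, on an open box around $(u,v)$.

\begin{lemma}\label{lem:pi}
There are an integer $p$ and sets $\Pi(v)\subseteq K$, for $v\in K$, each of
size at most $p$, such that the following hold for all $m\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $u\in R_m$ and $u\otimes v\notin R_m$. Then $u$ lies in
a plateau of $\mu_v$ or is a discontinuity of $\mu_v$. Moreover,
$u\otimes v\in\Pi(v)$.
\item[(b)] If $(u,v)$ is not regular, then $u\otimes v\in\Pi(u)\cup\Pi(v)$.
\item[(c)] If $(u,v)$ is regular and $u\in R_m$, then $u\otimes v\in R_{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_0(v)$ be the set of values taken by $\mu_v$ on its plateaus and at its
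discontinuities. These sets are finite by (O2), and their sizes are bounded by
(O3). We will have $\Pi(v)\supseteq\Pi_0(v)$.

(a) Suppose that $u$ is in no plateau of $\mu_v$ and is not a discontinuity. By
(O2), $\mu_v$ is continuous and strictly increasing near $u$. If $F$ witnesses
$u\in R_m$, then $F\otimes v$, on a smaller box, witnesses $u\otimes v\in R_m$.
This is a contradiction, and both assertions follow.

(b) Apply (O4) to $\otimes$ on the definable set of pairs with
$u\otimes v\notin\Pi_0(u)\cup\Pi_0(v)$. All points of its open cells are
regular, because a failure of strict increase would create a plateau. For each
cell that is the graph of a function $\gamma$, add $u\otimes\gamma(u)$ to
$\Pi_0(u)$ whenever $\gamma(u)$ is defined. For each point or vertical interval,
with abscissa $u_0$, add $u_0\otimes v$ to $\Pi_0(v)$ for all $v$. The resulting
sets $\Pi(\cdot)$ have bounded size and satisfy (b).

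(c) If $F$ witnesses $u\in R_m$, use $F(z_1,\dots,z_m)\otimes z_{m+1}$ on a
small box with $z_{m+1}$ near $v$.
\end{proof}

The following lemma uses associativity to control the values at discontinuities.

\begin{lemma}\label{lem:closed}
For $m\ge2$, the set $S_m=(R_m\otimes R_m)\setminus R_m$ is finite.
\end{lemma}

\begin{proof}
By (O1), it suffices to show that $S_m$ is countable. Let $\Delta$ be the
definable set of pairs $(q,y)$ such that $\mu_y$ is discontinuous at $q$. For
each $y$ there are finitely many such $q$, so $\Delta$ has empty interior. By
(O4), the set $\Delta_q=\{y:(q,y)\in\Delta\}$ is therefore finite for all but
finitely many $q$.

Let $x=u\otimes v\notin R_m$ with $u,v\in R_m$. Lemma~\ref{lem:pi}(a) leaves two
cases.

Suppose first that $u$ lies in a plateau of $\mu_v$. Choose a rational $q$ in
that plateau. Then $x=v\otimes q$ and $v\in R_m$, so Lemma~\ref{lem:pi}(a) gives
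$x\in\Pi(q)$.

Suppose now that $\mu_v$ is discontinuous at $u$. Write $u=F(z_1,\dots,z_m)$ as
in the definition of $R_m$. Move $z_1$ to a sufficiently close rational $q$ with
$\Delta_q$ finite. By the intermediate value theorem, we can adjust $z_2$ within
the box so that $F$ keeps the value $u$. Let
$y=z_2\otimes\dots\otimes z_m\otimes r\otimes v$. By associativity,
\[
\mu_y(z)=\mu_v\big(F(z,z_2,\dots,z_m)\big).
\]
The inner map is a homeomorphism from a neighborhood of $q$ onto a neighborhood
of $u$. Hence $\mu_y$ is discontinuous at $q$, and
$x=q\otimes y\in q\otimes\Delta_q$.

In both cases, $x$ lies in one of countably many fixed finite sets.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $m\ge1$, and let $G\subseteq K$ have at most $2n$ elements. The number of
points outside $R_m$ that are products of at most $n$ elements of $G$ is bounded
by a polynomial in $n$ that depends only on $K$ and $m$.
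\end{lemma}

\begin{proof}
Let $P_t$ be the set of nonempty products of at most $2^t$ elements of $G$, with
repetitions allowed. Then $P_0=G$ and $P_{t+1}=G\cup(P_t\otimes P_t)$. Put
$f_m(t)=|P_t\setminus R_m|$, which is nondecreasing in $t$. We have
$f_1(t)\le2$.

Let $m\ge2$, and let $x=u\otimes v\notin R_m$ with $u,v\in P_t$. Up to symmetry,
there are four cases.
\begin{itemize}
\item If $u,v\in R_m$, then $x\in S_m$.
\item If $u\in R_m$ and $v\notin R_m$, then $x\in\Pi(v)$.
\item If $u,v\notin R_m$ and $(u,v)$ is not regular, then
$x\in\Pi(u)\cup\Pi(v)$.
\item If $u,v\notin R_m$ and $(u,v)$ is regular, then $u,v\notin R_{m-1}$ by
Lemma~\ref{lem:pi}(c).
\end{itemize}
In the second and third cases, $\Pi$ is applied only to points of
$P_t\setminus R_m$. Therefore
\[
f_m(t+1)\le 2n+|S_m|+p\,f_m(t)+f_{m-1}(t)^2 .
\]
Since $f_m(0)\le 2n$, induction on $t$ gives
\[
f_m(t)\le(p+1)^t\big(2n+|S_m|+f_{m-1}(t)^2\big).
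\]
Take $t=\lceil\log_2n\rceil$. Then $(p+1)^t$ is polynomial in $n$, and $|S_m|$
is a constant by Lemma~\ref{lem:closed}. Induction on $m$ finishes the proof.
\end{proof}

\paragraph{The polynomial case.}
Suppose that $\Gamma\cap R_m$ is finite for some $m$. Each element of $V(N)$ is
a product of at most $n$ values of literals. By Lemma~\ref{lem:count},
$|V(N)\cap\Gamma|\le g(n)$ for a polynomial $g$ that depends only on $K$. Let
$\beta$ be the number of boundary points of $\Gamma$, which is finite by (O1).

Take a $k$-ladder of length $L$ with all $x_i$ in $V(N)$. We claim that each
interval $[x_{i+k+1},x_i]$ contains a cliff. Put $y=y_{i+k}$. The $k+1$ products
$x_i\otimes y,\dots,x_{i+k}\otimes y$ take at most $k$ values, so two of them
equal some $c_0\ge c$. By monotony, $\mu_y^{-1}(c_0)$ is a plateau. Its infimum
is at most $x_i$. It is at least $x_{i+k+1}$, because $x_{i+k+1}\otimes y<c$.
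This infimum is a cliff, as claimed.

We can choose $\lfloor L/(k+2)\rfloor$ pairwise disjoint intervals of this form.
Each one either contains a boundary point of $\Gamma$ or is contained in
$\Gamma$. In the latter case its endpoints belong to $V(N)\cap\Gamma$. Thus
\[
\lfloor L/(k+2)\rfloor\le\beta+g(n).
\]
Lemma~\ref{lem:width} gives $w=O(k^2(g(n)+1))$. Theorems~\ref{th:val}
and~\ref{th:tra} now yield (P). This completes the proof of
Theorem~\ref{th:dicho}. \qed

\paragraph{Three regimes.}
With a neutral element, Theorem~\ref{th:linear} splits case (P) in two.

\begin{corollary}\label{cor:tri}
Let $K$ be a semigroup on a real interval with an o-minimal operator and a
neutral element. For smooth \dDnnf\ inputs, exactly one of the following holds.
\begin{enumerate}
\item The algorithm runs in time $O(|C|\,k^4\log(k+1))$.
\item The algorithm runs in time polynomial in $|C|$ and $k$, but top-$1$ layers
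can require \Dnnf\ size $\Omega(|C|^{3/2})$.
\item Top-$1$ layers of unconstrained circuits can require \Dnnf\ size
$2^{\Omega(\sqrt n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems~\ref{th:linear} and~\ref{th:dicho} and Lemma~\ref{lem:width}, it
suffices to show that $\lambda_K(1)<\infty$ implies $\lambda_K(k)=O(k)$. Call a
value \emph{flat} if $\otimes$ is constantly equal to it on an open box. Flat
values form a definable set. It is countable, since every open box contains a
rational point. So there are at most $h$ flat values for some $h\ge1$.

Take a $k$-ladder of length $L$. When $(i,j)$ is replaced by $(i-1,j+1)$, both
factors of $x_i\otimes y_j$ increase strictly. Hence a value that is not flat
occurs at most once among the pairs with a given sum $i+j$. It follows that at
most $2kL$ pairs $i<j$ have a product that is not flat. These pairs form a graph
of average degree at most $4k$. By Tur\'an's theorem, it has an independent set
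$i_1<\dots<i_\ell$ with $\ell\ge L/(4k+1)$. The sequences
$x_{i_1},x_{i_3},\dots$ and $y_{i_2},y_{i_4},\dots$ give an $h$-ladder of length
$\lfloor\ell/2\rfloor$. Thus $L\le(4k+1)(2\lambda_K(h)+1)$, and $\lambda_K(h)$
is finite by Lemma~\ref{lem:exp}.
\end{proof}

\begin{example}
All three regimes occur on $[0,1]$. The operator $\max(0,x+y-1)$ is in the first
by Theorem~\ref{th:classes}. The capped sum $\min(1,x+y)$ is in the third,
because every point of $(0,1)$ is a cliff and is $m$-fold for all $m$.

The nilpotent maximum equals $\max(x,y)$ if $x+y<1$ and equals $1$ otherwise. It
is in the second regime. Indeed, $x_i=1-i/L$, $y_j=j/L$ and $c=1$ form a
$1$-ladder of length $L$, for every $L$. On the other hand, every product is $1$
or one of its factors, so $w\le2n+1$.
\end{example}

\section{Discussion}\label{sec:disc}

Our upper bounds apply to both tasks, but our unconditional lower bounds apply
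only to the transformation. The top-$k$ values can be hard as well. Take a
\textsc{Subset Sum} instance with positive integers $a_1,\dots,a_n\le t$ whose
total exceeds the target $t$. Use the capped sum on the rationals in $[0,1]$,
with $\nu(u_i)=a_i/(t+1)$ and $\nu(\neg u_i)=0$. The second value of the
unconstrained circuit is $t/(t+1)$ exactly when the instance has a solution. So
$\topval{2}$ is \textsf{NP}-hard for this operator. We have not shown such
hardness for every semigroup in case~(E).

The exponent in case (P) depends on the operator, and we give no procedure for
deciding which case holds. The algorithm needs neither piece of information. Our
time bounds count semigroup operations, so the cost of exact arithmetic in $K$
must be added for a concrete representation of the values.

\section{Conclusion}\label{sec:concl}

One algorithm solves the top-$k$ values and transformation problems over all
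monotone, totally ordered semigroups. For o-minimal operators on a real
interval, it runs in polynomial time whenever polynomial-size outputs always
exist, and otherwise outputs of size $2^{\Omega(\sqrt n)}$ are unavoidable. For
any semigroup with a neutral element, it runs in time
$|C|\cdot\mathrm{poly}(k)$ on smooth circuits whenever outputs of that size
always exist.

Two questions remain open. The first is whether the dichotomy extends to
definable, totally ordered semigroups in higher dimension, which would cover
lexicographic combinations of criteria. The second is whether, over an arbitrary
semigroup, polynomial-size outputs for all inputs force polynomial width.
Theorem~\ref{th:tra}(b) gives a positive answer when the inputs respect a vtree
and the outputs must respect the same one.

\end{document}
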